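# The Value of Feedback in Iterative Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

The teachers of Liu et al. (2017) consult their student at every iteration. We ask how fast a teacher can be if it receives only $B$ bits about the student in total, and otherwise knows only a range for the learning rate. For a least-squares student, we determine exactly the largest speedup that any pool of examples allows, for every $B$ and every range. It is a ratio of complete elliptic integrals, it does not depend on the dimension, and it grows like $(B\log 2)/2$. The upper bound covers all interactive protocols. The matching teacher spends every bit on the learning rate, never looks at the student's parameter, and needs only three dimensions. On the pools where the bound is approached, even a teacher without feedback guarantees a better rate than the omniscient teacher. We also show that, on such pools, teaching a class with distinct learning rates to high accuracy costs as much as tutoring its members one by one.

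## 1 Introduction

In iterative machine teaching (Liu et al., 2017), a student runs stochastic gradient descent (SGD) and a teacher chooses the examples. The omniscient teacher of that paper reads the student's parameter at each step. Its surrogate and imitation teachers read predictions instead. All three know the learning rate and receive an unlimited stream of real numbers.

Liu et al. point out that practical teaching depends on prior knowledge and on the ability to track the student. They also report that their teacher outperforms SGD run on the very examples it selected. This leaves open how much of the gain comes from watching the student, and how much could be stored in a good order of examples. We therefore ask: *what convergence rate can be guaranteed with a given amount of feedback?*

Let $\eta$ be the learning rate and put $h=2\eta/(2-\eta)$, so that $h\approx\eta$ for small $\eta$. Suppose the teacher knows only that $h\in[a,b]$, and put $\omega=\log(b/a)$. For small learning rates, the best sampling distribution on a pool reduces the error like $\exp(-\lambda ht)$, where $\lambda$ is a spectral constant of the pool. We prove that $B$ bits can multiply this exponent by at most $\Lambda(\omega/2^B)$, where

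$$
\Lambda(\omega)=\frac{kK(k)}{E(k)-(1-k)K(k)},\qquad k=\exp(-\omega). \tag{1}
$$

Here $K$ and $E$ are the complete elliptic integrals of modulus $k$. For every $B$, $a$ and $b$, there are finite pools of unit vectors in $\mathbb R^3$ that come arbitrarily close to this factor. When $h$ is known within a factor of two, the values are as follows.

| Bits of feedback | 0 | 1 | 10 | 20 |
|---|---|---|---|---|
| Optimal factor | 1.35 | 1.62 | 4.69 | 8.15 |

Section 4 treats teachers without feedback, and Section 5 gives the full trade-off. All proofs are in Appendix A.

## 2 Related Work

**Machine teaching.** Liu et al. (2018) teach a black-box student by querying it. Lessard et al. (2019) treat teaching with a known learning rate as time-optimal control, and show that greedy teaching can be far from optimal. Yeo et al. (2019) teach a classroom of observed students, and Devidze et al. (2020) study teachers with imperfect knowledge. We know of no earlier sharp trade-off between feedback and convergence rate for a gradient student.

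**Order of examples.** Our student runs a relaxed Kaczmarz iteration. The standard rates for random and greedy selection are in Strohmer and Vershynin (2009) and Nutini et al. (2016). Gürbüzbalaban et al. (2018) and Rajput et al. (2022) exhibit classes of problems on which chosen orders beat random ones. Our upper bound applies to every order on every pool.

**Complex analysis and robust control.** Several of our tools are classical.

- Identity (5) is the Julia–Carathéodory formula for an angular derivative, used in the spirit of Bode's (1945) sensitivity integral. Lemm and Sutter (2020) bound matrix products from below by matrix sums in a different way.
- Moving zeros to a ray and closing gaps are ideas from Beurling's estimates of harmonic measure (see Garnett and Marshall, 2005).
- Placing zeros by an elliptic density follows Zolotarev's problem and the choice of ADI shifts (Wachspress, 2013).
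- The hyperbolic secant profile comes from Rosen and Zener (1932), and steering a family of systems with one input is known as ensemble control (Li and Khaneja, 2006).

The contributions here are the realization of the extremal functions by training examples and the exact trade-off that results.

## 3 Teaching with Limited Feedback

**Pool.** The pool $\mathcal X$ is a nonempty subset of the unit ball of $\mathbb R^d$. Each $x\in\mathcal X$ carries its true label $y=\langle w^*,x\rangle$. Examples may be repeated, but not rescaled or relabeled.

**Student.** The student uses the loss $\frac12(\langle w,x\rangle-y)^2$ and a constant learning rate $\eta\in(0,2)$. We index students by the *effective rate* $h=2\eta/(2-\eta)\in(0,\infty)$. The error $e_t=w^t-w^*$ satisfies

$$
e_t=M_t(h)\,e_0,\qquad M_t(h)=(I-\eta x_tx_t^\top)\cdots(I-\eta x_1x_1^\top).
$$

Each factor has operator norm at most one.

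**Teacher's knowledge.** The teacher knows $\mathcal X$, $w^*$ and a range $h\in[a,b]$, with $0<a<b<\infty$. The *width* of a set $A\subset(0,\infty)$ is $\int_A dh/h$, so the range has width $\omega=\log(b/a)$.

**Teaching protocol.** The teacher is deterministic. It may ask at most $B$ yes/no questions about the student, adaptively and at any times. The answers determine its infinite sequence of examples, which we call a *curriculum*. The following definition therefore covers every such protocol.

**Definition 1 ($B$-bit teacher).** A $B$-bit teacher is a list of at most $2^B$ curricula, together with an arbitrary rule assigning one of them to each pair $(h,w^0)$. A $0$-bit teacher is called *blind*.

**Definition 2 (Speed).** A teacher has speed $\sigma$ if, for each $h\in[a,b]$, there is a constant $C_h$ such that

$$
\|e_t\|\le C_h\exp(-\sigma ht)\,\|e_0\|\qquad\text{for all $t$ and all $w^0$.}
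$$

We write $\sigma_B(\mathcal X)$ for the supremum of the speeds of $B$-bit teachers.

At speed $\sigma$, relative error $\epsilon$ takes at most $(\sigma h)^{-1}\log(1/\epsilon)+O(1)$ examples. Speed thus measures the leading constant of the iterative teaching dimension.

**Definition 3 (Design volume).** The design volume of the pool is

$$
\lambda(\mathcal X)=\sup_p\ \lambda_{\min}\big(\mathbb E_{x\sim p}\,xx^\top\big),
$$

where $p$ ranges over finitely supported distributions on $\mathcal X$.

This is the value of the E-optimal design problem. It satisfies $\lambda(\mathcal X)\le V(\mathcal X)^2$, where $V(\mathcal X)=\min_{\|u\|=1}\sup_{x\in\mathcal X}|\langle u,x\rangle|$ is a normalized form of the pool volume of Liu et al.

## 4 Teaching by a Blind Teacher

### 4.1 Intuition and teaching algorithm

Let $d\ge3$, and let $\phi,\psi,\chi$ be the first three standard basis vectors. Consider the *thin pool*

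$$
\mathcal X_v=\{x:\ \|x\|=1,\ |\langle x,\phi\rangle|\le v\}.
$$

It has $\lambda(\mathcal X_v)\le v^2$. Error orthogonal to $\phi$ is cheap to remove, while error along $\phi$ takes on the order of $v^{-2}$ examples to change. Our teacher combines three moves.

**Reset.** Repeating the basis vectors other than $\phi$ projects the error onto $\phi$. The cost is negligible on the scale $v^{-2}$.

**Pairs.** Let $g$ be a unit vector in the plane of $\phi$ and $\psi$. For small $\alpha$, alternating the examples $\alpha g\pm\sqrt{1-\alpha^2}\,\chi$ simulates the flow $e'=-h\,gg^\top e$.

**Sweep.** Fix $r>0$ and turn $g$ through a half circle along $g(s)=\operatorname{sech}(rs)\,\phi+\tanh(rs)\,\psi$. For every $h$, the flow has the exact solution

$$
e(s)=\frac{(r-h\tanh rs)\,\phi+h\operatorname{sech}(rs)\,\psi}{r+h}. \tag{2}
$$

A sweep therefore multiplies the error along $\phi$ by $(r-h)/(r+h)$. It removes the error of a student with $h=r$, and reduces the error of every other student.

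**Proposition 4 (Sweeps).** Let $r_1,\dots,r_n>0$ and $\delta>0$. For all sufficiently small $v$, there is a sequence in $\mathcal X_v$ of length $T\le v^{-2}\big(\delta+\sum_j2/r_j\big)$ such that

$$
\Big\|M_T(h)-\prod_{j=1}^n\frac{r_j-h}{r_j+h}\ \phi\phi^\top\Big\|\le\delta\qquad\text{for all }h\in[a,b].
$$

It remains to choose the $r_j$ so that all students progress at the same speed. With $k=a/b$, the right distribution is proportional to

$$
d\mu(r)=\frac{(r^2-c)\,dr}{\pi\sqrt{(r^2-a^2)(b^2-r^2)}}\quad(a<r<b),\qquad c=b^2\Big(1-\frac{E(k)}{K(k)}\Big). \tag{3}
$$

> **Algorithm 1: The sweeping teacher** (large $n$ and $\rho$, small mesh $\Delta$)
>
> 1. Let $r_1,\dots,r_n$ be equally spaced quantiles of $\mu$.
> 2. Cycle forever through $r=r_1,\dots,r_n$, performing steps 3 and 4 for each.
> 3. Show each basis vector other than $\phi$ a total of $\lceil1/v\rceil$ times.
> 4. For $s=-\rho,-\rho+\Delta,\dots,\rho-\Delta$, put $\alpha=v\cosh(rs)$ and show the pair $\alpha g(s)\pm\sqrt{1-\alpha^2}\,\chi$ a total of $\lceil\Delta/(2\alpha^2)\rceil$ times.

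**Theorem 5 (Blind teaching).** Let $0<L<\Lambda(\omega)$. For all sufficiently small $v$, there is a sequence in $\mathcal X_v$, of some length $T\ge1$, such that

$$
\|M_T(h)\|\le\exp(-Lv^2hT)\qquad\text{for all }h\in[a,b].
$$

Repeating this sequence gives a blind teacher of speed $Lv^2$.

### 4.2 Initial usefulness and the limit on speedup

Can a different pool or a cleverer order do better? In our setting, the *usefulness* that Liu et al. assign to an example $x$ at time $t$ is $\langle e_t,x\rangle^2$. It changes as the student moves. The next theorem bounds the progress of a whole sequence by its usefulness at time zero, which does not depend on the order.

**Theorem 6 (Usefulness bound).** Let $x_1,\dots,x_T$ lie in the unit ball and let $e_0\ne0$. For every measurable $A\subset(0,\infty)$ of width at least $\omega'>0$,

$$
\inf_{h\in A}\ \frac1h\log\frac{\|e_0\|}{\|M_T(h)e_0\|}\ \le\ \Lambda(\omega')\sum_{t=1}^T\frac{\langle e_0,x_t\rangle^2}{\|e_0\|^2}.
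$$

It matters that $A$ need not be an interval, because feedback can divide the students into arbitrary groups.

The theorem also bears on the comparison with SGD on the selected examples. Record any teacher's sequence, and let $\hat\lambda=\lambda_{\min}(T^{-1}\sum_tx_tx_t^\top)$. When the recording is replayed, some student with $h\in[a,b]$ retains at least the fraction $\exp(-\Lambda(\omega)\hat\lambda hT)$ of its error. By (7) below, $T$ uniform draws from the recording leave a root-mean-square fraction of at most $\exp\big(-\hat\lambda hT/(1+h/2)^2\big)$. For small learning rates known within a factor of two, the recorded order therefore improves the guaranteed exponent by at most about 35%.

## 5 Teaching by a More Informed Teacher

### 5.1 The $B$-bit teacher

One way to use $B$ bits is to bisect the range of $\log h$ a total of $B$ times and then run Algorithm 1. Our main result shows that, on thin pools, no protocol does asymptotically better.

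**Theorem 7 (Value of feedback).** For every pool $\mathcal X$, every range $[a,b]$ and every integer $B\ge0$,

$$
\frac{\lambda(\mathcal X)}{(1+b/2)^2}\ \le\ \sigma_B(\mathcal X)\ \le\ \Lambda(\omega/2^B)\,\lambda(\mathcal X).
$$

In every dimension $d\ge3$,

$$
\lim_{v\to0}\frac{\sigma_B(\mathcal X_v)}{v^2}\ =\ \sup_{\mathcal X}\frac{\sigma_B(\mathcal X)}{\lambda(\mathcal X)}\ =\ \Lambda(\omega/2^B),
$$

where the supremum is over finite pools of unit vectors spanning $\mathbb R^d$.

The standard expansions of $K$ and $E$ near $k=1$ give

$$
\Lambda(\omega/2^B)=\frac{\log2}{2}\,B+\frac12\log\frac8\omega+o(1)\qquad(B\to\infty).
$$

So each further bit eventually adds about $0.347$ to the optimal factor.

A teacher might instead keep asking questions as time goes on. The same factor limits it at each finite horizon.

**Corollary 8 (Finite horizon).** Every pool has an initialization $w^0\neq w^*$ with the following property. If a teacher receives at most $B$ bits during the first $T$ steps then, even when it is told $w^0$ in advance,

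$$
\inf_{h\in[a,b]}\frac1h\log\frac{\|e_0\|}{\|e_T\|}\le\Lambda(\omega/2^B)\,V(\mathcal X)^2\,T.
$$

### 5.2 Comparison with the omniscient teacher

The omniscient teacher chooses the pool example that minimizes the next error. On a thin pool, it can be trapped in alternating between two examples.

**Proposition 9.** For small $v$ and each $h\in[a,b]$, there is an $e_0\ne0$ from which the omniscient teacher on $\mathcal X_v$ produces $\|e_t\|=\xi^t\|e_0\|$ for all $t$, where $\xi=1-hv^2+O(v^4)$.

Its speed is thus at most $(1+o(1))v^2$. We have $\Lambda(\omega)>1$ for every $\omega$ (Lemma B). On sufficiently thin pools, the blind teacher therefore has a better guarantee than the omniscient teacher for every learning rate in the range. With $B$ bits, the ratio of the two speeds is at least $\Lambda(\omega/2^B)-o(1)$ as $v\to0$.

### 5.3 The classroom teacher

Now suppose that the possible effective rates form a known finite list of distinct values $h_1,\dots,h_n$. Let $N(\mathcal X,\epsilon)$ be the least length $T$ of a single sequence in $\mathcal X$ with $\|M_T(h_j)\|\le\epsilon$ for all $j$.

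**Theorem 10 (Additivity).** Put $\tau=\sum_j2/h_j$.

1. For every $\epsilon>0$, we have $\limsup_{v\to0}v^2N(\mathcal X_v,\epsilon)\le\tau$.
2. For every $\delta>0$ there is an $\epsilon>0$, depending only on $\delta$ and the $h_j$, such that $N(\mathcal X,\epsilon)\ge(\tau-\delta)/\lambda(\mathcal X)$ for every spanning pool in every dimension.

When $v\to0$ and then $\epsilon\to0$, one student with known rate costs $2/(hv^2)$ examples to leading order, with no factor $\log(1/\epsilon)$. A class costs the sum of these amounts, however close its distinct rates are.

## 6 Discussion

**Dependence on the pool.** Theorem 7 gives the exact value of feedback for the most favorable pools, and two-sided bounds for the others. On some pools feedback is nearly worthless. For an orthonormal basis, $\lambda=1/d$, and taking determinants gives $\|M_t\|\ge|1-\eta|^{t/d}$ for every curriculum. By the subspace argument in the proof of Theorem 7, $\sigma_B/\lambda\to1$ as $b\to0$, uniformly in $B$. Computing $\sigma_B$ for an arbitrary given pool remains open.

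**Other losses.** Near the target, the result extends beyond the square loss. One example is logistic regression on the target's soft labels, as used in model compression.

**Proposition 11.** Let the loss $\ell(\cdot,y)$ be convex and $C^2$, with $\ell'(\langle w^*,x\rangle,y)=0$ for every labeled example. Suppose that the vectors $\sqrt{\ell''(\langle w^*,x\rangle,y)}\,x$ form a subset $\widetilde{\mathcal X}$ of the unit ball. In Definition 2, require the inequality only for $w^0$ in a neighborhood of $w^*$, which may depend on $h$. Then Theorem 7 holds with $\widetilde{\mathcal X}$ in the role of the pool.

**Limitations.** We assume a constant learning rate and labels that the target fits exactly. The extremal construction is asymptotic in $v$, and we have not estimated how small $v$ must be. We report no experiments.

## 7 Concluding Remarks

For a least-squares student with an uncertain learning rate, the function (1) gives the largest benefit that order and feedback can provide together. Without feedback, this benefit is a modest constant unless the learning rate is known very precisely. It grows linearly with the number of bits, and it is approached by a teacher that asks only about the learning rate.

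## References

- Bode, H. W. *Network Analysis and Feedback Amplifier Design.* Van Nostrand, 1945.
- Devidze, R., Mansouri, F., Haug, L., Chen, Y., and Singla, A. Understanding the power and limitations of teaching with imperfect knowledge. arXiv:2003.09712, 2020.
- Garnett, J. B. and Marshall, D. E. *Harmonic Measure.* Cambridge University Press, 2005.
- Gürbüzbalaban, M., Ozdaglar, A., Vanli, N. D., and Wright, S. J. Randomness and permutations in coordinate descent methods. arXiv:1803.08200, 2018.
- Lemm, M. and Sutter, D. Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities. arXiv:2001.09115, 2020.
- Lessard, L., Zhang, X., and Zhu, X. An optimal control approach to sequential machine teaching. In *AISTATS*, 2019.
- Li, J.-S. and Khaneja, N. Control of inhomogeneous quantum ensembles. *Physical Review A*, 73, 2006.
- Liu, W., Dai, B., Humayun, A., Tay, C., Yu, C., Smith, L. B., Rehg, J. M., and Song, L. Iterative machine teaching. In *ICML*, 2017.
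- Liu, W., Dai, B., Li, X., Liu, Z., Rehg, J. M., and Song, L. Towards black-box iterative machine teaching. In *ICML*, 2018.
- Nutini, J., Sepehry, B., Laradji, I., Schmidt, M., Koepke, H., and Virani, A. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.
- Rajput, S., Lee, K., and Papailiopoulos, D. Permutation-based SGD: Is random optimal? In *ICLR*, 2022.
- Rosen, N. and Zener, C. Double Stern–Gerlach experiment and related collision phenomena. *Physical Review*, 40, 1932.
- Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.
- Wachspress, E. *The ADI Model Problem.* Springer, 2013.
- Yeo, T., Kamalaruban, P., Singla, A., Merchant, A., Asselborn, T., Faucon, L., Dillenbourg, P., and Cevher, V. Iterative classroom teaching. In *AAAI*, 2019.

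## Appendix A: Details of the Proofs

Define

$$
\kappa(s)=\frac1{2s}\log\Big|\frac{1+s}{1-s}\Big|\quad(s>0),\qquad\kappa(1)=+\infty.
$$

For $s<1$ we have $\kappa(s)=\sum_{j\ge0}s^{2j}/(2j+1)$, and in general $\kappa(s)=s^{-2}\kappa(1/s)$. Hence $\kappa$ increases on $(0,1]$ and decreases on $[1,\infty)$. For a probability measure $\nu$ on $(0,\infty)$, put

$$
F_\nu(h)=\int\kappa(h/r)\,d\nu(r).
$$

We begin with three lemmas. The first shows that every sequence is dominated by a mixture of sweeps. The other two find the best mixture.

**Lemma A.** Let $x_1,\dots,x_T$ lie in the unit ball and let $\|u\|=1$. Put $f(h)=\langle u,M_T(h)u\rangle$ and $S=\sum_t\langle u,x_t\rangle^2$. If $S>0$, there is a probability measure $\nu$ such that $-\log|f(h)|\le ShF_\nu(h)$ for all $h>0$.

*Proof.* Substituting $\eta=2z/(2+z)$ makes $f$ a rational function of a complex variable $z$, whose only possible pole is $-2$. If $\operatorname{Re}z\ge0$, then $|1-\eta|\le1$. The matrix $I-\eta xx^\top$ is normal, and its eigenvalues are convex combinations of $1$ and $1-\eta$. Hence $|f|\le1$ on the closed right half-plane. Also $f(z)=1-Sz+O(z^2)$ near $0$.

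Let $z_j=r_j\exp(i\theta_j)$ be the zeros of $f$ in the open right half-plane, counted with multiplicity. Put $q(y)=-\log|f(iy)|\ge0$. The Poisson–Jensen formula for a rational function gives

$$
-\log|f(h)|=\sum_j\log\Big|\frac{h+\bar z_j}{h-z_j}\Big|+\frac1\pi\int_{\mathbb R}\frac{h\,q(y)}{h^2+y^2}\,dy. \tag{4}
$$

Divide by $h$ and let $h\downarrow0$. By monotone convergence,

$$
S=\sum_j\frac{2\cos\theta_j}{r_j}+\frac1\pi\int_{\mathbb R}\frac{q(y)}{y^2}\,dy. \tag{5}
$$

Write $p(s)=2s/(1+s^2)$, so that $\operatorname{artanh}p(s)=2s\kappa(s)$. Since $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$,

$$
\log\Big|\frac{h+\bar z_j}{h-z_j}\Big|=\operatorname{artanh}\big(p(h/r_j)\cos\theta_j\big)\le\frac{2\cos\theta_j}{r_j}\,h\,\kappa(h/r_j).
$$

From $\operatorname{artanh}p\ge p$ we get $\kappa(s)\ge1/(1+s^2)$, and therefore

$$
\frac h{h^2+y^2}\le\frac1{y^2}\,h\,\kappa(h/|y|).
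$$

Define $S\nu$ as the sum of the masses $2\cos\theta_j/r_j$ at the points $r_j$ and the image of $q(y)\,dy/(\pi y^2)$ under $y\mapsto|y|$. By (5), $\nu$ is a probability measure. Substituting the two bounds in (4) proves the lemma. ∎

**Lemma B.** We have $\Lambda(\omega)>1$, and $d\nu_*=\Lambda(\omega)\,(2/r)\,d\mu$ is a probability measure with $F_{\nu_*}=\Lambda(\omega)$ on $[a,b]$. Every probability measure $\nu$ satisfies $\inf_{[a,b]}F_\nu\le\Lambda(\omega)$.

*Proof.* For $0\le z<a$, let $Q(z)=\sqrt{(a^2-z^2)(b^2-z^2)}$. The substitution $z=a\sin\theta$ gives

$$
\int_0^a\frac{dz}{Q(z)}=\frac Kb,\qquad\int_0^a\frac{z^2\,dz}{Q(z)}=b(K-E).
$$

The constant $c$ in (3) is thus a weighted mean of $z^2$ over $(0,a)$. It follows that $0<c<a^2$, that $\mu$ is positive, and that $\int_0^a(z^2-c)\,Q(z)^{-1}dz=0$.

Let
$$
U(h)=\int\log\Big|\frac{r+h}{r-h}\Big|\,d\mu(r).
$$
This function is continuous, because the density of $\mu$ lies in $L^{3/2}$, and $U(0)=0$. We use the classical Hilbert transform of the arcsine law:

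$$
\frac1\pi\,\mathrm{p.v.}\!\int_{a^2}^{b^2}\frac{dp}{(p-h^2)\sqrt{(p-a^2)(b^2-p)}}=
\begin{cases}1/Q(h),&0\le h<a,\\0,&a<h<b.\end{cases}
$$

In $U'(h)=\mathrm{p.v.}\int2r\,(r^2-h^2)^{-1}d\mu(r)$, substitute $p=r^2$ and split $p-c=(p-h^2)+(h^2-c)$. This gives

$$
U'(h)=1+\frac{h^2-c}{Q(h)}\quad\text{on }[0,a),\qquad U'(h)=1\quad\text{on }(a,b).
$$

Consequently $U(a)=a$, and $U(h)=h$ on $[a,b]$. Moreover,

$$
0<\int\frac2r\,d\mu=U'(0)=1-\frac c{ab}=\frac1{\Lambda(\omega)}<1.
$$

So $\Lambda(\omega)>1$, the measure $\nu_*$ has mass one, and $F_{\nu_*}(h)=\Lambda(\omega)U(h)/h=\Lambda(\omega)$ on $[a,b]$. By the monotonicity of $\kappa$ on each side of $1$, we also have $F_{\nu_*}\le\Lambda(\omega)$ outside $[a,b]$.

Finally, the map $s\mapsto ab/s$ preserves $[a,b]$. For any $\nu$, Tonelli's theorem gives

$$
\inf_{[a,b]}F_\nu\le\int F_\nu(ab/s)\,d\nu_*(s)=\int F_{\nu_*}(ab/r)\,d\nu(r)\le\Lambda(\omega).\qquad∎
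$$

**Lemma C.** If a measurable set $A$ has width at least $\omega'>0$, then $\inf_AF_\nu\le\Lambda(\omega')$ for every probability measure $\nu$.

*Proof.* Fix $0<\omega''<\omega'$ and a compact set $A'\subset A$ of width at least $\omega''$. Close the gaps of $A'$ using the map

$$
\Phi(r)=\exp\int_{A'\cap(0,r]}\frac{dh}h.
$$

This map is continuous, and it is constant on each component of the complement of $A'$. Hence $\Phi(A')\supset[1,\exp\omega'']$.

For all $h,r>0$, the ratio $\Phi(h)/\Phi(r)$ lies between $1$ and $h/r$. Therefore $\kappa(\Phi(h)/\Phi(r))\ge\kappa(h/r)$. If $\nu'$ is the image of $\nu$ under $\Phi$, this gives $F_{\nu'}(\Phi(h))\ge F_\nu(h)$.

Lemma B on the interval $[1,\exp\omega'']$ now yields $\inf_AF_\nu\le\Lambda(\omega'')$. Let $\omega''\uparrow\omega'$ and use the continuity of (1). ∎

### Proof of Proposition 4

Call a matrix function $P(h)$ on $[a,b]$ *realizable at cost $\tau$* if the following holds. For every $\delta>0$ and all sufficiently small $v$, some sequence in $\mathcal X_v$ of length $T\le(\tau+\delta)/v^2$ satisfies $\sup_h\|M_T(h)-P(h)\|\le\delta$.

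All these matrices are contractions. Hence products of realizable functions are realizable, and their costs add. A uniform limit of functions realizable at costs $\tau_m$ is realizable at any finite cost $\tau\ge\limsup\tau_m$. It therefore suffices to realize $\frac{r-h}{r+h}\phi\phi^\top$ at cost $2/r$.

All limits below are uniform in $h\in[a,b]$, where $|1-\eta|$ is bounded away from $1$.

*Reset.* Show each basis vector other than $\phi$ a total of $\lceil1/v\rceil$ times. This realizes $\phi\phi^\top$ at cost $0$.

*Pairs.* Let $\Delta>0$, and let $g\in\operatorname{span}(\phi,\psi)$ be a unit vector with $\langle g,\phi\rangle>0$. Put $\alpha=v/\langle g,\phi\rangle$ and $x^\pm=\alpha g\pm\sqrt{1-\alpha^2}\,\chi$. For small $v$, both vectors lie in $\mathcal X_v$.

The matrices $A^\pm=I-\eta x^\pm(x^\pm)^\top$ act as the identity on $\operatorname{span}(g,\chi)^\perp$. In the basis $(g,\chi)$, put $Z=\operatorname{diag}(1,-1)$. Then $A^-=ZA^+Z$, so $A^-A^+=(ZA^+)^2$, where

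$$
ZA^+=\begin{pmatrix}1-\eta\alpha^2&-\eta\alpha\sqrt{1-\alpha^2}\\ \eta\alpha\sqrt{1-\alpha^2}&\eta(1-\alpha^2)-1\end{pmatrix}. \tag{6}
$$

The characteristic polynomial is $\xi^2-\eta(1-2\alpha^2)\xi-(1-\eta)$. As $\alpha\to0$, one root is $1-h\alpha^2+O(\alpha^4)$ and the other tends to $\eta-1$. The roots stay apart, so the spectral projections tend to those of $\operatorname{diag}(1,\eta-1)$.

With $m=\lceil\Delta/(2\alpha^2)\rceil$ pairs, we obtain $(ZA^+)^{2m}\to\operatorname{diag}(\exp(-h\Delta),0)$. Thus $\exp(-h\Delta gg^\top)(I-\chi\chi^\top)$ is realizable at cost $\Delta\langle g,\phi\rangle^2$.

*Sweep.* Let $P_\rho(h)$ be the propagator of $e'=-h\,g(s)g(s)^\top e$ from $s=-\rho$ to $s=\rho$. It is the uniform limit, as $\Delta\to0$, of ordered products of the factors $\exp(-h\Delta g(s_i)g(s_i)^\top)$ over grids of mesh $\Delta$. These factors preserve $\operatorname{span}(\phi,\psi)$, on which $I-\chi\chi^\top$ is the identity. Hence $P_\rho(h)\phi\phi^\top$ is realizable at cost

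$$
\int_{-\rho}^{\rho}\operatorname{sech}^2(rs)\,ds\le\frac2r.
$$

The function (2) satisfies $\langle g(s),e(s)\rangle=r\operatorname{sech}(rs)/(r+h)$. Differentiating (2) gives

$$
e'(s)=-\frac{hr\operatorname{sech}(rs)}{r+h}\,g(s),
$$

so it solves the equation. As $\rho\to\infty$, we have $e(-\rho)\to\phi$ and $e(\rho)\to\frac{r-h}{r+h}\phi$. Since $\|P_\rho\|\le1$, it follows that $P_\rho(h)\phi\phi^\top\to\frac{r-h}{r+h}\phi\phi^\top$. ∎

### Proof of Theorem 5

Let $\kappa_m=\min(\kappa,m)$. By Lemma B, the continuous functions $\int\kappa_m(h/r)\,d\nu_*(r)$ increase to $\Lambda(\omega)$ on $[a,b]$. By Dini's theorem, we can fix $m$ so that this function exceeds $L$ throughout $[a,b]$.

The empirical measures of the quantiles $r_1,\dots,r_n$ converge weakly to $\mu/\mu([a,b])$. The function $\kappa_m(h/r)/r$ is uniformly continuous on $[a,b]^2$. So for large $n$, with $\tau=\sum_j2/r_j$,

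$$
\sum_j\frac2{r_j}\,\kappa_m(h/r_j)>L\tau\qquad\text{for all }h\in[a,b].
$$

Since $(2h/r)\,\kappa(h/r)=\log|(r+h)/(r-h)|$, this gives $\prod_j|(r_j-h)/(r_j+h)|<\exp(-Lh\tau)$. By compactness, there is a $\delta>0$ such that

$$
\delta+\prod_j\Big|\frac{r_j-h}{r_j+h}\Big|\le\exp\big(-Lh(\tau+\delta)\big)\qquad\text{on }[a,b].
$$

Proposition 4 supplies a sequence with $v^2T\le\tau+\delta$ and hence $\|M_T(h)\|\le\exp(-Lv^2hT)$. Each step is a contraction, so periodic repetition gives $\|M_t(h)\|\le\exp(-Lv^2h(t-T))$ for all $t$. ∎

### Proof of Theorem 6

Let $u=e_0/\|e_0\|$, with $f$ and $S$ as in Lemma A. If $S=0$, the student never moves and both sides vanish. Otherwise, use $\|M_T(h)u\|\ge|f(h)|$ and apply Lemmas A and C. ∎

### Proof of Theorem 7

Write $\lambda=\lambda(\mathcal X)$.

*Upper bound.* Suppose a $B$-bit teacher has speed $\sigma$, and let $M^i_t$ denote the products along its $i$-th curriculum. Fix $h$. Each set

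$$
W_i=\Big\{e:\ \sup_t\ \exp(\sigma ht)\,\|M^i_t(h)e\|<\infty\Big\}
$$

is a linear subspace, and these subspaces cover $\mathbb R^d$. Finitely many proper subspaces cannot cover $\mathbb R^d$. So $W_i=\mathbb R^d$ for some $i$.

It follows that $[a,b]$ is covered by the sets $A_i=\bigcup_{C\in\mathbb N}A_{i,C}$, where

$$
A_{i,C}=\{h\in[a,b]:\ \|M^i_t(h)\|\le C\exp(-\sigma ht)\ \text{for all }t\}.
$$

The sets $A_{i,C}$ are closed and increase with $C$. Some $A_i$ has width at least $\omega/2^B$. Given $0<\omega'<\omega/2^B$, choose $C\ge1$ so that $A_{i,C}$ has width at least $\omega'$.

For each $T$, let $e_0$ be a unit eigenvector for the smallest eigenvalue of $\sum_{t\le T}x_tx_t^\top$ along this curriculum. That eigenvalue is at most $\lambda T$. Theorem 6 applied to $A_{i,C}$ gives

$$
\sigma T-\frac{\log C}a\le\Lambda(\omega')\,\lambda T.
$$

Divide by $T$, let $T\to\infty$, and then let $\omega'\uparrow\omega/2^B$.

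*Lower bound.* We may assume $\lambda>0$. Take $0<\sigma<\sigma'<\lambda/(1+b/2)^2$. Choose a distribution $p$ whose second-moment matrix has smallest eigenvalue $\lambda_p\ge\sigma'(1+b/2)^2$, and draw examples independently from it. The usual randomized Kaczmarz estimate gives

$$
\mathbb E\|(I-\eta xx^\top)e\|^2\le\big(1-\eta(2-\eta)\lambda_p\big)\|e\|^2,\qquad\eta(2-\eta)=\frac{2h}{(1+h/2)^2}. \tag{7}
$$

Hence $\mathbb E\|M_T(h)\|_F^2\le d\exp(-2\sigma'hT)$ on $[a,b]$.

We need one sequence that works for all $h$. Split $[a,b]$ into finitely many intervals $[a_i,b_i]$ with $\sigma'a_i>\sigma b_i$. The entries of $M_T$ are polynomials of degree at most $T$ in $\eta$. On any interval, the maximum of the square of such a polynomial is at most $(T+1)^2$ times the mean of that square, as one sees by expanding in Legendre polynomials. Therefore

$$
\mathbb E\sum_i\exp(2\sigma b_iT)\max_{h\in[a_i,b_i]}\|M_T(h)\|^2\le d\,(T+1)^2\sum_i\exp\big(-2(\sigma'a_i-\sigma b_i)T\big).
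$$

The right side is less than $1$ for large $T$. Some sequence then satisfies $\|M_T(h)\|\le\exp(-\sigma hT)$ on $[a,b]$. Repeating it gives a blind teacher of speed $\sigma$.

*Sharpness.* Fix $0<L<\Lambda(\omega/2^B)$. Split $[a,b]$ into $2^B$ intervals of equal width, and use the $B$ bits to identify one that contains $h$. Apply Theorem 5 to each interval. For all small $v$, this gives a $B$-bit teacher of speed $Lv^2$ on $\mathcal X_v$. Together with the upper bound and $\lambda(\mathcal X_v)\le v^2$, this proves the limit.

This teacher uses only a finite subset $\mathcal X'\subset\mathcal X_v$. The subset spans $\mathbb R^d$, because the teacher has positive speed. Since $\lambda(\mathcal X')\le v^2$, we get $\sigma_B(\mathcal X')\ge L\lambda(\mathcal X')$, which proves the statement about the supremum. ∎

### Proof of Corollary 8

Let $e_0$ be a unit vector attaining the minimum in the definition of $V=V(\mathcal X)$. Suppose that the infimum in the statement exceeds some number $G>\Lambda(\omega/2^B)V^2T$.

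The teacher has at most $2^B$ possible sequences of length $T$. The corresponding closed sets $\{h\in[a,b]:\|M^i_T(h)e_0\|\le\exp(-Gh)\}$ cover $[a,b]$, so one of them has width at least $\omega/2^B$. But $\sum_t\langle e_0,x_t\rangle^2\le V^2T$, which contradicts Theorem 6. ∎

### Proof of Proposition 9

A unit example $x$ lowers $\|e\|^2$ by $\eta(2-\eta)\langle e,x\rangle^2$. The omniscient teacher therefore maximizes $|\langle e,x\rangle|$.

Take $g=\phi$ and $\alpha=v$ in (6). Let $e_0=\phi+y\chi$ be an eigenvector for the root $\xi=1-hv^2+O(v^4)$. The first row of (6) gives $y=(h/\eta-1)v+O(v^3)$, which is positive for small $v$ because $h>\eta$.

If $x\in\mathcal X_v$ has $\langle x,\phi\rangle=s$, then $\langle e_0,x\rangle\le s+y\sqrt{1-s^2}$. For small $v$, this bound strictly increases on $[-v,v]$. So the maximizers of $|\langle e_0,x\rangle|$ are exactly $\pm x^+$, and $e_1=A^+e_0=\xi Ze_0$.

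The pool is invariant under reflection of the $\chi$ coordinate. By induction, $e_t=\xi^tZ^te_0$ for all $t$. ∎

### Proof of Theorem 10

Part 1 is Proposition 4 with $r_j=h_j$, on a range containing all the $h_j$, with $\delta\le\epsilon$ arbitrarily small.

Suppose Part 2 fails for some $\delta$. Then there are pools $\mathcal X^{(m)}$ and sequences of lengths $T_m<(\tau-\delta)/\lambda(\mathcal X^{(m)})$ whose products tend to $0$ at every $h_j$. For each sequence, let $u$ be a unit eigenvector for the smallest eigenvalue of $\sum_tx_tx_t^\top$, and form $f_m$ and $S_m$ as in Lemma A. Then $S_m<\tau-\delta$ and $f_m(h_j)\to0$. In particular, $S_m>0$ for large $m$.

The $f_m$ are bounded by $1$ on the open right half-plane. By Montel's theorem, a subsequence converges locally uniformly there to an analytic function $f$. Lemmas A and B give

$$
\max_{[1,2]}|f_m|\ge\exp\big(-2\Lambda(\log2)\,\tau\big),
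$$

so $f$ is not identically zero. It vanishes at every $h_j$. By Hurwitz's theorem, the $f_m$ along this subsequence have zeros converging to each of these distinct points.

Every term in (5) is nonnegative. Hence $\liminf S_m\ge\sum_j2/h_j=\tau$ along the subsequence, a contradiction. ∎

### Proof of Proposition 11

Along any curriculum, the map $e_0\mapsto e_t$ is $C^1$ and fixes $0$. Its derivative at $0$ is the product $M_t(h)$ formed from $\widetilde{\mathcal X}$.

For the upper bound, fix $h$ and a vector $u$, and consider the initial errors $u/m$ for $m\in\mathbb N$. The teacher assigns the same curriculum to infinitely many of them. Multiply the inequality in Definition 2 by $m$ and let $m\to\infty$ along this subsequence. This gives $\|M_t(h)u\|\le C_h\exp(-\sigma ht)\|u\|$ for every $t$. The same list of curricula therefore has speed $\sigma$ for the square loss on $\widetilde{\mathcal X}$, and Theorem 7 applies.

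For the lower bound and for sharpness, each curriculum constructed above repeats a finite block with $\|M_T(h)\|\le\exp(-\sigma hT)$. For any $0<\sigma'<\sigma$, the nonlinear block map contracts a small ball around $w^*$ by the factor $\exp(-\sigma'hT)$. The finitely many intermediate maps fix $w^*$ and are Lipschitz on that ball. So the teacher has local speed $\sigma'$, and we let $\sigma'\uparrow\sigma$. ∎
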